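# How Imperfect Can Learning Be? The Ultimatum Game with Many Offers

Claude

*Autonomous unpublished manuscript*

Gale, Binmore, and Samuelson (1995) found the attractors of the noisy replicator dynamics in an Ultimatum Game with two offers. This paper finds them for any finite set of positive offers, with responders who use acceptance thresholds and with arbitrary full-support noise. When noise is small and the ratio of responder to proposer noise is fixed, every trajectory converges. Each offer has a critical ratio. Away from these critical values, an offer carries exactly one attractor if its ratio is exceeded, and none otherwise. With a pie of $n$ units and uniform noise, the offers with a finite critical ratio are precisely those up to half the pie. For a fixed share between zero and one half, that ratio is asymptotic to an explicit multiple of $\log n$. *Journal of Economic Literature* Classification Numbers: C72, C73, C78.

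## 1. The Ultimatum Game

A proposer names a division of a pie. A responder then takes her share or leaves both players with nothing. Backward induction awards her the smallest available share, but laboratory responders do much better (Güth *et al.* (1982)).

Gale, Binmore, and Samuelson (1995), henceforth GBS, showed that imperfect learning can sustain such outcomes. If low offers are seldom made, a willingness to refuse them costs little, and noise can keep that willingness alive. Their main theorem, Proposition 2, concerns a minigame with two offers, particular payoffs, and uniform noise. As noise vanishes, the high offer is stable if the ratio of responder to proposer noise exceeds $3+2\sqrt2$, and not if the ratio is smaller. Their results for the game with forty offers are numerical.

The closest later work is Binmore and Samuelson (1999), which gives a sufficient condition for drift to stabilize states near a component of Nash equilibria in a general game. Uriarte (2003) studies another model of drift and applies it to the Ultimatum Game. Bauer *et al.* (2019) study limits of rest points under vanishing mutation in general games. Akdeniz and van Veelen (2023) reexamine the GBS model and stress that its results are driven by bias in the mutations. Seymour (2000), which I know only at second hand, studies stationary distributions with a continuum of offers. Ruijgrok and Ruijgrok (2005) treat a continuum with local mutations. To my knowledge, this literature contains neither a classification of the attractors of the finite game nor a proof of global convergence.

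This paper supplies both for small noise. It also determines how the required noise ratio grows with the number of offers. Two consequences for uniform noise cannot be seen in the minigame:

- Responders need not be the noisier population. At any fixed ratio, the number of stable offers tends to infinity as the pie is divided more finely.
- At any fixed ratio, the largest stable *share* nevertheless tends to zero, at the very slow rate $\log\log n/\log n$.

Section 2 defines the critical ratios and compares them with the GBS calculations. Section 3 studies a potential whose critical points locate the rest points. Section 4 proves the main result, Proposition 1. Section 5 evaluates the critical ratios in large games, and Section 6 treats endogenous noise.

## 2. Critical Noise Ratios

There are $n\ge2$ offers. If offer $i$ is accepted, the proposer gets $a_i$ and the responder gets $b_i$, where $a_1>\dots>a_n\ge0$ and every $b_i>0$. As in GBS, a responder using strategy $j$ accepts exactly the offers $i\ge j$.

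Let $x_i$ and $y_j$ be the population shares, and write $Y_i=y_1+\dots+y_i$. The payoffs to proposers and responders are

$$\pi_i=a_iY_i,\qquad \rho_j=\sum_{i\ge j}b_ix_i,$$

with population averages $\bar\pi$ and $\bar\rho$. Noisy agents choose according to strictly positive probability vectors $\theta$ and $\psi$. Write $\Psi_i=\psi_1+\dots+\psi_i$. The GBS dynamics are

$$\dot x_i=\Delta_{\rm I}x_i(\pi_i-\bar\pi)+\delta_{\rm I}(\theta_i-x_i),\qquad 
\dot y_j=\Delta_{\rm II}y_j(\rho_j-\bar\rho)+\delta_{\rm II}(\psi_j-y_j).$$

Put $\varepsilon=\delta_{\rm I}/\Delta_{\rm I}$, $\nu=\Delta_{\rm II}/\Delta_{\rm I}$, and $\phi=\delta_{\rm II}\Delta_{\rm I}/(\delta_{\rm I}\Delta_{\rm II})$. After a rescaling of time,

$$\dot x_i=x_i(\pi_i-\bar\pi)+\varepsilon(\theta_i-x_i),\tag{1}$$

$$\dot y_j=\nu\,[\,y_j(\rho_j-\bar\rho)+\phi\varepsilon(\psi_j-y_j)\,].\tag{2}$$

The *noise ratio* $\phi>0$ is fixed until Section 6. *Small noise* means that $\varepsilon>0$ and that $(\varepsilon,\nu)$ is sufficiently close to $(0,1)$. How close may depend on the game, $\theta$, $\psi$, and $\phi$, but not on the initial state. An *attractor* is an asymptotically stable rest point.

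Let $N_k$ be the set of Nash equilibria with $x_k=1$, $Y_k=1$, and $a_iY_i\le a_k$ for $i<k$. The single point of $N_1$ is the subgame-perfect equilibrium. For $k\ge2$ and $Z=(Z_1,\dots,Z_{k-1})$, set $Z_0=0$, $Z_k=1$, and

$$z_j=Z_j-Z_{j-1}\quad(j\le k),\qquad g_i=a_k-a_iZ_i\quad(i<k).$$

Let $\Omega_k$ be the open convex set on which all $z_j$ and $g_i$ are positive. I identify $Z\in\Omega_k$ with the point of $N_k$ at which $Y_i=Z_i$. Thus $g_i$ is what a proposer loses by lowering his offer from $k$ to $i$.

Define the *critical ratios* by $\phi_1=0$ and

$$\phi_k=\inf_Z\ \max_{i<k}\ \frac{b_i\theta_i}{g_i\,(\psi_{i+1}/z_{i+1}-\psi_i/z_i)}.\tag{3}$$

The infimum is over those $Z\in\Omega_k$ for which every denominator is positive. It is $\infty$ if there are none.

The GBS minigame has $a=(3,2)$, $b=(1,2)$, and $\theta=\psi=(\frac12,\frac12)$. Formula (3) returns their constant:

$$\phi_2=\min_{1/2<y<2/3}\frac{y(1-y)}{(2-3y)(2y-1)}=3+2\sqrt2 .$$

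The *standard game* has $a_i=n-i$, $b_i=i$, and $\theta_i=\psi_i=1/n$. Table I gives rounded numerical values for $n=40$, obtained from the recursion in Section 5. No proof depends on them.

TABLE I. CRITICAL RATIOS WITH FORTY OFFERS

| $k$ | 2 | 3 | 4 | 7 | 8 | 10 | 11 |
|---|---|---|---|---|---|---|---|
| $\phi_k$ | 0.037 | 0.096 | 0.18 | 0.71 | 1.03 | 2.1 | 2.9 |

In every cell of GBS's Table I with $0<\delta_{\rm II}\le\delta_{\rm I}$, the reported offer is the largest $k$ with $\phi_k<\phi$. This includes their solitary entry of 2. With $\Delta=1-\delta$, that cell has $\phi=1/11$, just below $\phi_3$. The cells reporting 3 have $\phi$ between 0.099 and 0.1.

## 3. A Potential

Fix $k\ge2$ and define on $\Omega_k$

$$V(Z)=\phi\sum_{j\le k}\psi_j\log z_j-\sum_{i<k}\frac{b_i\theta_i}{a_i}\log g_i .$$

Its partial derivatives are

$$V_i=\frac{b_i\theta_i}{g_i}+\frac{\phi\psi_i}{z_i}-\frac{\phi\psi_{i+1}}{z_{i+1}}.\tag{4}$$

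The first sum in $V$ is the mutation term in Hofbauer's (1985) potential for the selection–mutation equation. The second will represent the pressure exerted by mistaken proposers. The next proof borrows the method of least solutions for convex elliptic problems (Keller and Cohen (1967), Crandall and Rabinowitz (1975)). Vector inequalities are coordinatewise.

**LEMMA 1.** *(a) The ratio $\phi_k$ is positive. It is finite if and only if $a_i\Psi_i<a_k\Psi_k$ for all $i<k$.*

*(b) $V$ has a critical point if and only if $\phi\ge\phi_k$. It then has a least critical point $Z^k$.*

*(c) There are finitely many critical points. At each, the kernel of the Hessian has dimension at most one.*

*(d) If $\phi>\phi_k$, the Hessian is negative definite at $Z^k$ and has a positive eigenvalue at every other critical point.*

*Proof.* Let $S=\{Z\in\Omega_k:\nabla V\le0\}$. On $S$ we have $z_k>1-a_k/a_{k-1}$, and (4) gives

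$$\psi_i/z_i<\psi_k/z_k,\qquad b_i\theta_i/g_i<\phi\psi_k/z_k\qquad(i<k).$$

Hence $S$ is compact. It grows with $\phi$, is empty for $\phi<\phi_k$, and is nonempty for $\phi>\phi_k$. If $\phi_k$ is finite, intersecting these nested compact sets gives a point satisfying $\nabla V\le0$ at $\phi=\phi_k$. This forces $\phi_k>0$.

If $Z$ is admissible in (3), then $z_j/\psi_j$ decreases in $j$. Hence $\Psi_i/\Psi_k\le Z_i<a_k/a_i$. Conversely, if $\Psi_i/\Psi_k<a_k/a_i$ for all $i<k$, then $z_j\propto\psi_je^{-tj}$ is admissible for small $t>0$. This proves (a).

Each $V_i$ increases strictly in the neighboring coordinates $Z_{i-1}$ and $Z_{i+1}$, and otherwise depends only on $Z_i$. So $S$ is closed under coordinatewise minima. If $S$ is nonempty, the minimizer $Z^k$ of $\sum_iZ_i$ is therefore its least element. If some $V_i(Z^k)$ were negative, the $i$th coordinate could be lowered slightly without leaving $S$. Thus $Z^k$ is critical. Every critical point lies in $S$, so (b) follows.

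For (c), put $t=z_k$. At a critical point the equations

$$g_i=a_k-a_i+a_i(z_{i+1}+\dots+z_k),\qquad \frac{\psi_i}{z_i}=\frac{\psi_{i+1}}{z_{i+1}}-\frac{b_i\theta_i}{\phi g_i}$$

determine $z_{k-1},\dots,z_1$ successively as rational functions of $t$. By induction, these functions satisfy $g_i\to a_k-a_i\ne0$ and $z_i\to0$ as $t\to0$. The rational equation $\sum_jz_j(t)=1$ is therefore not an identity, and has finitely many roots. The Hessian is tridiagonal with positive entries next to the diagonal, so a null vector is determined by its first coordinate.

For (d), consider

$$E_i(Z)=z_{i+1}-\phi\psi_{i+1}\left(\frac{b_i\theta_i}{g_i}+\frac{\phi\psi_i}{z_i}\right)^{-1}.$$

We have $E_i=w_iV_i$ for a smooth positive function $w_i$. A weighted harmonic mean of positive affine functions is concave, so $E_i$ is convex. At a critical point $Z$ with Hessian $H$, it follows that

$$w_i(Z)\,[H(Z'-Z)]_i\le E_i(Z')\qquad\text{for all }Z'\in\Omega_k.\tag{5}$$

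By the Perron–Frobenius theorem, the largest eigenvalue $\lambda$ of $H$ has a strictly positive eigenvector $v$. Since $\phi>\phi_k$, there is a point $\bar Z$ at which every $V_i$ is negative. Taking $Z'=\bar Z$ in (5) gives $\lambda\,v\cdot(\bar Z-Z)<0$, so $\lambda\ne0$.

If $Z=Z^k$, then $Z\le\bar Z$ and hence $\lambda<0$. Otherwise, taking $Z'=Z^k$ gives $\lambda\,v\cdot(Z^k-Z)\le0$. Since $v\cdot(Z^k-Z)<0$, we have $\lambda>0$. ∎

Below, a *critical point* means a critical point of $V$ on some $\Omega_k$, regarded as a state. The point of $N_1$ also counts as one, and is denoted by $Z^1$.

## 4. Where Does Learning Lead?

A local analysis cannot exclude cycles in which responders drift toward toughness, offers rise, and the process then unravels. The next lemma excludes them.

Throughout this section $\frac12\le\nu\le2$. Constants, including those in $O(\cdot)$, are independent of $\varepsilon$, $\nu$, and the trajectory. The time after which an estimate holds need not be.

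**LEMMA 2.** *There is an $r>0$ such that, for small noise, each trajectory has an offer $k$ with $\pi_k\ge\pi_i+r$ for all $i\ne k$ at all sufficiently late times.*

*Proof.* Summing (2) gives

$$\begin{aligned}\dot Y_i&=\nu\Big[\sum_lb_lx_l\,(Y_{\min(i,l)}-Y_iY_l)+\phi\varepsilon(\Psi_i-Y_i)\Big]\\ &\ge\nu\big[b_ix_iY_i(1-Y_i)+\phi\varepsilon(\Psi_i-Y_i)\big].\end{aligned}\tag{6}$$

After discarding an initial interval, we may assume that every $Y_i\ge\psi_1/2$. Let $P=\max_i\pi_i$. By (6), neither $P$ nor any $\pi_i$ can fall at a rate exceeding $2a_1\phi\varepsilon$.

*Step 1: a nearly optimal offer that is often refused becomes more profitable.* For each $\gamma>0$ there is a $T(\gamma)$ with the following property. Suppose that $T\ge T(\gamma)$, $\varepsilon\le1/T$, and $a_i>0$. If $Y_i\le1-\gamma$ and $\pi_i\ge P-1/T$ throughout $[t,t+T]$, then

$$\pi_i(t+T)\ge\pi_i(t)+\varepsilon.\tag{7}$$

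Indeed, $\dot x_i\ge\varepsilon\theta_i-2x_i/T$ on this interval, so $x_i(t+u)\ge\varepsilon\theta_iue^{-2}$ for $0\le u\le T$. By (6),

$$Y_i(t+T)-Y_i(t)\ge\nu\varepsilon\left(\frac{b_i\theta_i\psi_1\gamma}{4e^2}T^2-\phi T\right),$$

which gives (7) for large $T$.

Now let $\gamma_0=\frac12\min_{i<n}(1-a_{i+1}/a_i)$. Choose $T_0\ge T(\gamma_0)$ so large that $r=1/(4T_0)$ satisfies $2r<\min_{i<n}(a_i-a_{i+1})$. Put $\gamma=r/3$ and $T=T(\gamma/(2a_1))$.

*Step 2: $P$ settles near some $a_k$.* Suppose that $|P(t)-a_l|\ge\gamma$ for every $l$. I claim that $P(t+T)\ge P(t)+\varepsilon$.

If not, let $i$ be a best reply at time $t$. The bound on rates of decrease keeps both $P$ and $\pi_i$ within $O(\varepsilon)$ of $P(t)$ on $[t,t+T]$. Also $P(t)\le a_i$, and hence $P(t)\le a_i-\gamma$. For small noise, $Y_i\le1-\gamma/(2a_1)$ throughout the interval. Then (7) gives a contradiction.

For small noise, the sequence $P(mT)$, $m=0,1,\dots$, falls by less than $\gamma$ at each step. By the claim, it rises whenever it lies in a band $[a_l-2\gamma,a_l-\gamma]$ or $[a_l+\gamma,a_l+2\gamma]$. Once it is at or above the lower end of such a band, it therefore stays so.

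The sequence is bounded, so the claim also shows that it enters some interval $(a_k-\gamma,a_k+\gamma)$ infinitely often. It must then eventually stay in $[a_k-2\gamma,a_k+\gamma)$. Consequently $|P(t)-a_k|\le r$ at all late times.

*Step 3: every other offer falls behind.* Let $i<k$. At late times $a_iY_i\le a_{i+1}+r$, so $Y_i\le1-\gamma_0$. Suppose that $\pi_i(t)\ge a_k-2r$ at such a time. For small noise,

$$\pi_i\ge a_k-3r\ge P-1/T_0\qquad\text{on }[t,t+T_0].$$

Thus (7) applies on this interval, and by induction on each succeeding interval of length $T_0$. This is impossible because $\pi_i$ is bounded.

Hence $\pi_i<a_k-2r$ for $i<k$. The same holds for $i>k$, since then $\pi_i\le a_{k+1}$. It follows that $\pi_k=P\ge a_k-r$. ∎

**LEMMA 3.** *Choose a neighborhood of each critical point. For small noise, every trajectory eventually remains in one of these neighborhoods.*

*Proof.* Take $k$ from Lemma 2. At late times,

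$$\dot x_k\ge x_k[r(1-x_k)-\varepsilon]+\varepsilon\theta_k,$$

so eventually $1-x_k\le\varepsilon/r$. In the same way, (6) then gives $1-Y_k\le2\phi\varepsilon/b_k$ eventually. This settles the case $k=1$.

Let $k\ge2$. For $j\le k$ we have $\rho_j-\bar\rho\ge\rho_k-\rho_1=O(\varepsilon)$. Hence $\dot y_j\ge\nu\varepsilon(\phi\psi_j-O(1)y_j)$, and $y_j$ eventually exceeds a positive constant. Put $Z_i=Y_i/Y_k$ for $i<k$. Then $g_i=(\pi_k-\pi_i)/Y_k\ge r$, so $Z$ eventually stays in a fixed compact subset of $\Omega_k$.

The Jacobian of $Z$ with respect to the variables $\log(z_i/z_{i+1})$ is the matrix

$$C_{il}=Z_{\min(i,l)}-Z_iZ_l .$$

This is the covariance matrix of the indicators of $\{j\le i\}$ under the distribution $z$, and is positive definite. Differentiating $\log(y_i/y_{i+1})$ in (2) gives the exact equation

$$\dot Z=\nu\,C(Z)f,\qquad f_i=b_ix_i+\frac{\phi\varepsilon}{Y_k}\left(\frac{\psi_i}{z_i}-\frac{\psi_{i+1}}{z_{i+1}}\right).\tag{8}$$

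In particular $\dot Z=O(\varepsilon)$. For $i<k$, equation (1) reads

$$\dot x_i=-g_ix_i+\varepsilon\theta_i+O(\varepsilon^2).\tag{9}$$

Thus $e_i=g_ix_i-\varepsilon\theta_i$ satisfies $\dot e_i=-g_ie_i+O(\varepsilon^2)$, and eventually $x_i=\varepsilon\theta_i/g_i+O(\varepsilon^2)$. Substitution in (8) yields

$$\dot Z=\nu\varepsilon\,[\,C\nabla V+O(\varepsilon)\,].\tag{10}$$

Surround the finitely many critical points in $\Omega_k$ by disjoint closed balls of small radius $\eta$, and by concentric inner balls of radius $\eta'<\eta/2$. For small noise, (10) makes $\dot V$ at least a positive multiple of $\varepsilon$ outside the inner balls. The trajectory therefore visits the inner balls at arbitrarily late times. In particular, a critical point exists.

An excursion from an inner ball that leaves the outer ball must cross the shell between radii $\eta/2$ and $\eta$. This takes a time at least of order $\eta/\varepsilon$. For small noise, the excursion therefore raises $V$ by at least some $c(\eta)>0$ that is independent of $\eta'$ and $\varepsilon$.

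Choose $\eta'$ so that, on each inner ball, $V$ is within $c(\eta)/3$ of its value at the center. Every such excursion then ends in a ball with a strictly higher critical value. Only finitely many can occur. ∎

I use the center manifold theorem with parameters and asymptotic phase, in the following form (Palmer (1987), Vanderbauwhede (1989), Kuznetsov (2004, Chap. 5)). Its use for separating fast from slow variables is standard (Fenichel (1979)).

> Let a vector field be jointly $C^q$ in the state and a parameter $p$, where $2\le q<\infty$. Suppose that at $p^0$ it has a rest point with $d$ eigenvalues on the imaginary axis. For $p$ near $p^0$ there is a locally invariant $d$-dimensional manifold $W_p$. It is a graph over the center subspace, is jointly $C^q$, and at $p^0$ is tangent to that subspace at the rest point. There is also a neighborhood $U$ of the rest point, independent of $p$, such that $W_p$ contains all rest points in $U$, and every forward trajectory remaining in $U$ is asymptotic to a trajectory on $W_p$.

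**PROPOSITION 1.** *Fix a game and noise distributions as in Section 2, and fix $\phi>0$. For small noise, every trajectory of (1)–(2) converges to a rest point. If $\phi\notin\{\phi_2,\dots,\phi_n\}$, the following also hold for small noise.*

*(a) For each $k$ with $\phi_k<\phi$, there is exactly one attractor near $N_k$. It is hyperbolic, and converges to $Z^k$ as $(\varepsilon,\nu)\to(0,1)$.*

*(b) For each $k$ with $\phi_k>\phi$, a fixed neighborhood of $N_k$ contains no rest point.*

*(c) Every rest point other than those in (a) is linearly unstable. From Lebesgue-almost every initial state, the trajectory converges to one of the attractors in (a).*

*Proof.* By Lemma 3, it suffices to work near a critical point $Z^*\in N_k$. Use as coordinates $Z$, the $x_i$ with $i\ne k$, and the $y_j$ with $j>k$.

When $\varepsilon=0$, every point of $N_k$ is at rest. The Jacobian at $Z^*$ is block triangular. It has $k-1$ zero eigenvalues in the $Z$ directions, and its other eigenvalues are $\pi_i-\pi_k<0$ for $i\ne k$ and $-\nu b_k<0$ for $j>k$.

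Apply the quoted theorem with $q=4$ and $p=(\varepsilon,\nu)$. The manifold $W_p$ is a graph over $Z$. When $\varepsilon=0$ it coincides locally with $N_k$, because it contains all nearby rest points. On $W_p$ we therefore have $Y_k=1+O(\varepsilon)$ and $x_i=\varepsilon\xi_i(Z,\varepsilon,\nu)$ for $i\ne k$, where $\xi_i$ is $C^3$.

Equation (8) gives $\dot Z=O(\varepsilon)$ on $W_p$, and hence $\dot x_i=O(\varepsilon^2)$. By (9), $\xi_i(Z,0,\nu)=\theta_i/g_i$ for $i<k$. The flow on $W_p$ is thus

$$\dot Z=\nu\varepsilon F(Z,\varepsilon,\nu),\qquad F\in C^3,\qquad F(Z,0,\nu)=C\nabla V .$$

At $(Z^*,0,1)$, the Jacobian of $F$ is $CH$, which is similar to $C^{1/2}HC^{1/2}$. Its eigenvalues are real and have the same signs as those of the Hessian $H$. By Lemma 1(c), at most one is zero.

Apply the quoted theorem again, now to $F$. The resulting manifold has dimension at most one, so a trajectory confined to a small compact part of it is monotone and converges. The two applications together show that every trajectory of (1)–(2) remaining near $Z^*$ converges. This proves the first assertion.

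Now let $\phi$ differ from every critical ratio. Part (b) follows from Lemmas 1(b) and 3, since a rest point is itself a trajectory.

Every rest point near $Z^*$ is interior to the state space, because

$$x_i=\frac{\varepsilon\theta_i}{\bar\pi+\varepsilon-\pi_i}>0\quad(i\ne k),\qquad y_j=\frac{\phi\varepsilon\psi_j}{\bar\rho+\phi\varepsilon-\rho_j}>0\quad(j>k).$$

Its eigenvalues are those of $\nu\varepsilon D_ZF$, together with numbers close to the negative eigenvalues listed above.

If $Z^*=Z^k$, Lemma 1(d) and the implicit function theorem give exactly one nearby zero of $F$. It tends to $Z^k$, and all its eigenvalues have negative real part. (For $k=1$, the manifold $W_p$ is itself this rest point.) If $Z^*\ne Z^k$, Lemma 1(d) shows that every nearby rest point has an eigenvalue with positive real part.

Finally, by the center-stable manifold theorem (Shub (1987)), each linearly unstable rest point has a neighborhood with the following property: the states whose forward trajectories stay in it lie on a $C^1$ manifold of positive codimension. Countably many such neighborhoods cover the unstable rest points. A trajectory converging to one of these rest points lies on one of the corresponding manifolds at some integer time. The initial states of such trajectories therefore form a null set. ∎

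The potential shows what drives this result. Mistaken offers of $i$ are made with frequency about $\varepsilon\theta_i/g_i$. They teach responders to accept $i$, which lowers $g_i$ and makes the mistakes more frequent. The ratio $\phi_k$ is the least responder noise that balances this feedback at all lower offers simultaneously. In the minigame, $Z^2$ is the point that GBS call $\underline y$, and their classification of attractors follows.

## 5. How Much Noise Does an Offer Need?

This section concerns the standard game. Noise vanishes first, as in Proposition 1, and the game then grows.

**PROPOSITION 2.** *In the standard game:*

*(a) $0=\phi_1<\phi_2<\dots<\phi_{\lfloor n/2\rfloor}<\infty$, and $\phi_k=\infty$ for $k>n/2$.*

*(b) Let $\mu=n-k+1$ and $D=n-2k+1$. As $D\to\infty$, uniformly over $k\ge2$,*

$$\phi_k=(1+o(1))\,\frac{(k-1)\log D}{\mu\log(\mu/k)-D}.\tag{11}$$

*(c) If $n=2k\ge4$, then $k(k-1)/2\le\phi_k\le8k(k+1)$.*

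*Proof.* By Lemma 1(a), $\phi_k$ is finite exactly when $i(n-i)<k(n-k)$ for all $i<k$, that is, when $k\le n/2$. Assume from now on that $2\le k\le n/2$.

Count downward from offer $k$ by writing $p_l=z_{k+1-l}$ and $R_l=p_1+\dots+p_l$. By the proof of Lemma 1, $\phi\ge\phi_k$ if and only if there are positive $p_1,\dots,p_k$ with $R_k=1$ and

$$\frac1{p_l}-\frac1{p_{l+1}}\ \ge\ \frac{k-l}{\phi\,[(n-k+l)R_l-l]}\ >0\qquad(1\le l<k).\tag{12}$$

In that case the weak inequalities can all be taken to be equalities. For sufficiency it is enough that $R_k\le1$, since $p_k$ can be increased.

For $k\ge3$, take a solution at $\phi=\phi_k$ and merge its last two entries. The result satisfies (12) strictly with $k-1$ in place of $k$. Hence $\phi_{k-1}<\phi_k$. Since $\phi_2>0$, this proves (a).

*A recursion.* For a solution of (12) with equalities, put

$$h_l=\frac l{R_l},\qquad \sigma_l=R_l\left(\frac1{p_l}-\frac1{p_{l+1}}\right),\qquad \bar\sigma_l=\frac{\sigma_1+\dots+\sigma_l}{l}.$$

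With $R_0=0$ we have $R_l/p_{l+1}=R_{l-1}/p_l+1-\sigma_l$, so that $R_l/p_{l+1}=l(1-\bar\sigma_l)$. Therefore

$$\sigma_l=\frac{k-l}{\phi\,(\mu-h_l+l-1)},\qquad \frac{h_l}{h_{l+1}}=1+\frac{\bar\sigma_l}{(l+1)(1-\bar\sigma_l)}.\tag{13}$$

Positivity requires $0<h_1<\mu$ and $\sigma_1<1$. Conversely, any $h_1$ meeting these two conditions generates positive decreasing sequences $h_l$ and $\sigma_l$ through (13), and hence a solution of (12). Thus *$\phi\ge\phi_k$ if and only if some such $h_1$ gives $h_k\ge k$.*

Denote the denominator of (11) by

$$G=\int_k^\mu\frac{\mu-h}{h}\,dh.$$

Since $D=\mu-k$, we have

$$\tfrac12D\log(\mu/k)\le G\le D^2/(2k).\tag{14}$$

The first bound is Chebyshev's integral inequality for the decreasing functions $\mu-h$ and $1/h$. Fix $0<\eta<\frac12$.

*The lower bound in (b).* Let $\phi=\phi_k$ and take a solution with $h_k\ge k$. The condition $\sigma_1<1$ gives $\phi>(k-1)/\mu$. Hence

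$$B:=\frac{1+\eta}{1-\eta}\cdot\frac{\phi}{k-1}>\frac1\mu .$$

Since $\bar\sigma_l\ge\sigma_l$, (13) gives

$$\log\frac{h_l}{h_{l+1}}\ge1-\frac{h_{l+1}}{h_l}\ge\frac{\sigma_l}{l+1-l\sigma_l}.$$

Let $J$ be the possibly empty set of integers $l$ with $1/\eta\le l\le\eta\min(k,D)$. For $l\in J$, the last inequality and (13) imply

$$\frac1l+\int_{h_{l+1}}^{h_l}\frac{dh}h\le\frac{l+1}{l\sigma_l}\log\frac{h_l}{h_{l+1}}\le B\int_{h_{l+1}}^{h_l}\frac{\mu+\eta D-h}{h}\,dh .$$

On the part of $[k,\mu]$ not covered by these intervals, use

$$\frac1h=\frac{\mu-h}{\mu h}+\frac1\mu\le B\,\frac{\mu-h}{h}+\frac1\mu .$$

Adding the contributions and applying (14), we obtain

$$\sum_{l\in J}\frac1l+\log\frac\mu k\le B\Big(G+\eta D\log\frac\mu k\Big)+1\le(1+2\eta)BG+1 .$$

The sum over $J$ is at least $\log\min(k,D)$ minus a constant depending only on $\eta$. Also $\min(k,D)\,\mu/k\ge D$. Hence $(1+2\eta)BG\ge\log D-O_\eta(1)$. Letting $D\to\infty$ and then $\eta\to0$ proves the lower bound.

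*The upper bound in (b).* It suffices to consider sequences with $D\to\infty$ along which $k/\mu$ converges.

Case 1: $k/\mu\to0$. Choose

$$h_1=\eta\mu,\qquad \sigma=\frac{\log(\eta\mu/k)}{\log(\eta\mu)},\qquad \phi=\frac{k-1}{(1-\eta)\mu\sigma}.$$

Eventually $\sigma_1=\sigma\in(0,1)$. By (13),

$$\log\frac{h_1}{h_k}\le\frac{\sigma}{1-\sigma}\log k=\log\frac{\eta\mu}{k},$$

so $h_k\ge k$. Here $D\sim\mu$ and $G\sim\mu\log(\mu/k)$. Therefore

$$\phi_k\le\phi\sim\frac{(k-1)\log D}{(1-\eta)G}.$$

Case 2: $k/\mu$ is bounded away from zero. Write $d_l=\mu-h_l$ and choose

$$d_1=\eta D,\qquad \phi=(1+\eta)(k-1)(\log D)/G .$$

By (14), $\sigma_1\le D/(2\eta k\log D)$. Thus both $\sigma_1$ and $\kappa:=\mu\sigma_1/((1-\sigma_1)d_1)$ tend to zero. Equation (13) gives $d_{l+1}-d_l\le\kappa d_l/(l+1)$, and hence

$$d_{l+1}\le d_i\,\big((l+1)/i\big)^\kappa\qquad(i\le l).\tag{15}$$

Let $\Gamma(d)=\int_0^dt\,(\mu-t)^{-1}dt$. Then $\Gamma(D)=G$ and $\Gamma(d_1)\le\eta^2G$. Using (13) once more,

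$$\Gamma(d_{l+1})-\Gamma(d_l)\le d_{l+1}\frac{h_l-h_{l+1}}{h_{l+1}}\le\frac{d_{l+1}}{(1-\sigma_1)\,l(l+1)}\sum_{i\le l}\sigma_i .\tag{16}$$

Suppose that $h_k<k$, and let $L$ be the first index with $d_L>D$. Sum (16) over $l<L$, using (15) and

$$\sum_{l\ge i}\frac{((l+1)/i)^\kappa}{l(l+1)}\le\int_i^\infty\Big(\frac{2t}i\Big)^\kappa\frac{dt}{t^2}=\frac{2^\kappa}{(1-\kappa)\,i}.$$

Since $d_i\le D$ for $i<L$, the result is

$$\Gamma(d_L)\le\eta^2G+(1+o(1))\sum_{i<L}\frac{\sigma_id_i}{i}\le\eta^2G+(1+o(1))\frac{k-1}{\phi}\sum_{i\ge1}\frac{D}{i(D+i-1)} .$$

The last series equals $\frac D{D-1}\sum_{i<D}1/i\sim\log D$. Because $\eta<\frac12$, we eventually have

$$\Gamma(d_L)\le\Big(\eta^2+\frac{1+o(1)}{1+\eta}\Big)G<G .$$

This contradicts $d_L>D$. Thus $h_k\ge k$ and $\phi_k\le\phi$. Letting $\eta\to0$ in both cases proves (b).

*Part (c).* Here $\mu=k+1$. Any solution with $h_k\ge k$ satisfies

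$$\frac{k-1}{2\phi}\le\frac{\sigma_1}2\le\frac{h_1}{h_2}-1\le\frac1k,$$

which is the lower bound. For the upper bound, take $h_1=k+\frac12$ and $\phi=8k\mu$. Then $\sigma_i\le1/(4\mu i)$, and (13) gives

$$h_1-h_k\le\frac{\mu}{1-\sigma_1}\sum_{i<k}\frac{\sigma_i}i\le\frac{3}{11}\sum_{i\ge1}\frac1{i^2}<\frac12 .\qquad∎$$

**COROLLARY.** *In the standard game, if $n\to\infty$ and $k/n\to s\in(0,\frac12)$, then*

$$\frac{\phi_k}{\log n}\to\frac{s}{(1-s)\log\frac{1-s}{s}-(1-2s)} .$$

*For fixed $\phi>0$, the largest offer $K$ with $\phi_K<\phi$ satisfies*

$$\frac Kn\sim\phi\,\frac{\log\log n}{\log n}.$$

*Proof.* The first statement is a special case of (11). If $k\sim cn\log\log n/\log n$ with $c>0$, then (11) gives $\phi_k\to c$. The second statement now follows from Proposition 2(a). ∎

The logarithm comes from offers just below the prevailing one. Shading an offer by $l$ units costs a proposer an amount roughly proportional to $l$, so this mistake survives with a frequency roughly proportional to $1/l$. Responder noise must offset the sum of these frequencies.

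## 6. Endogenous Noise

GBS also let agents be more careless when less is at stake. For each population they take $\Delta=1-\delta$ and $\delta=\alpha\beta/(\alpha+\lambda)$, where $\lambda$ is the current difference between that population's highest and lowest payoffs. Their Proposition 3 treats the minigame. For the standard game, put

$$\chi_k=\frac{\alpha+n-k}{\alpha+k}.$$

**PROPOSITION 3.** *Consider the standard game with endogenous noise and fixed $\alpha>0$. Let $K$ be the largest $k$ with $\phi_k<\chi_k$.*

*(a) Suppose that $\phi_k\ne\chi_k$ for every $k$, and that $\beta>0$ is sufficiently small. Then there are exactly $K$ attractors, one near each of $N_1,\dots,N_K$. Every trajectory converges, and almost every trajectory converges to an attractor.*

*(b) As $n\to\infty$,*

$$\frac Kn\sim\sqrt{\frac{\log\log n}{2\log n}} .$$

*Proof.* Since $a_n=0$, the two payoff differences are $P$ and $\sum_{i<n}ix_i$. Dividing the vector field by $1-\delta_{\rm I}$ preserves trajectories and gives (1)–(2), with $\varepsilon$, $\nu$, and $\phi$ now Lipschitz functions of the state. Both $\varepsilon/\beta$ and $\phi$ lie between positive constants, and $\nu=1+O(\beta)$.

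The proof of Lemma 2 uses only such bounds, once the gain $\varepsilon$ in (7) is replaced by $\beta$. The same is true of the first paragraph of the proof of Lemma 3. Each trajectory therefore eventually has a strict best reply $k<n$, with $1-x_k$ and $1-Y_k$ both $O(\beta)$. From then on,

$$\varepsilon=\frac{\alpha\beta}{\alpha+n-k}+O(\beta^2),\qquad \phi=\chi_k+O(\beta).$$

The error terms are absorbed by those already present in (9) and (10). Lemma 3 thus holds with $\phi=\chi_k$ on $\Omega_k$.

Near each critical point we have $P=a_kY_k$, so the vector field is smooth there in the state and $\beta$. The proof of Proposition 1 applies with $\beta$ as the parameter, and the limiting reduced field is a positive multiple of $C\nabla V$. The argument about null sets also applies, since the flow is bi-Lipschitz over finite times. Finally, $\phi_k$ is nondecreasing and $\chi_k$ is decreasing, so $\phi_k<\chi_k$ exactly when $k\le K$. This proves (a).

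If $k\sim cn\sqrt{\log\log n/\log n}$ with $c>0$, then (11) gives $\phi_k/\chi_k\to2c^2$. Part (b) follows by the same monotonicity. ∎

For $n=40$ and $\alpha=1$, we have $\chi_{10}\approx2.82$ and $\chi_{11}=2.5$. The numerical values in Table I then give $K=10$. The offers $1,\dots,10$ are exactly those that GBS report in their Table III after varying the initial conditions.

## 7. Conclusion

The mechanism that GBS found in their minigame governs every finite Ultimatum Game of the kind studied here. When noise is small, learning always settles down. Away from the critical ratios, one number for each offer decides whether that offer is stable. With uniform noise and a pie of $n$ units, a fixed share below one half needs a noise ratio of order $\log n$, the equal split needs one of order $n^2$, and no fixed ratio supports more than half.

The model therefore predicts that the smallest unit of money matters for long-run outcomes, although very weakly. Two questions remain open here: which attractor a given initial state selects, and what happens if the number of offers grows before the noise vanishes.

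## References

AKDENIZ, A., AND VAN VEELEN, M. (2023). "Evolution and the Ultimatum Game," *Games Econ. Behav.* **142**, 570–612.

BAUER, J., BROOM, M., AND ALONSO, E. (2019). "The Stabilisation of Equilibria in Evolutionary Game Dynamics through Mutation: Mutation Limits in Evolutionary Games," arXiv:1905.07839.

BINMORE, K., AND SAMUELSON, L. (1999). "Evolutionary Drift and Equilibrium Selection," *Rev. Econ. Stud.* **66**, 363–393.

CRANDALL, M. G., AND RABINOWITZ, P. H. (1975). "Some Continuation and Variational Methods for Positive Solutions of Nonlinear Elliptic Eigenvalue Problems," *Arch. Rational Mech. Anal.* **58**, 207–218.

FENICHEL, N. (1979). "Geometric Singular Perturbation Theory for Ordinary Differential Equations," *J. Differential Equations* **31**, 53–98.

GALE, J., BINMORE, K. G., AND SAMUELSON, L. (1995). "Learning To Be Imperfect: The Ultimatum Game," *Games Econ. Behav.* **8**, 56–90.

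GÜTH, W., SCHMITTBERGER, R., AND SCHWARZE, B. (1982). "An Experimental Analysis of Ultimatum Bargaining," *J. Econ. Behav. Organ.* **3**, 367–388.

HOFBAUER, J. (1985). "The Selection Mutation Equation," *J. Math. Biol.* **23**, 41–53.

KELLER, H. B., AND COHEN, D. S. (1967). "Some Positone Problems Suggested by Nonlinear Heat Generation," *J. Math. Mech.* **16**, 1361–1376.

KUZNETSOV, Y. A. (2004). *Elements of Applied Bifurcation Theory*, 3rd ed. New York: Springer.

PALMER, K. J. (1987). "On the Stability of the Center Manifold," *Z. Angew. Math. Phys.* **38**, 273–278.

RUIJGROK, M., AND RUIJGROK, TH. W. (2005). "Replicator Dynamics with Mutations for Games with a Continuous Strategy Space," arXiv:nlin/0505032.

SEYMOUR, R. M. (2000). "Stationary Distributions of Noisy Replicator Dynamics in the Ultimatum Game," *J. Math. Sociol.* **24**, 193–243.

SHUB, M. (1987). *Global Stability of Dynamical Systems*. New York: Springer.

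URIARTE, J. R. (2003). "A Model of Evolutionary Drift," Working Paper IL. 01/03, University of the Basque Country.

VANDERBAUWHEDE, A. (1989). "Centre Manifolds, Normal Forms and Elementary Bifurcations," *Dynamics Reported* **2**, 89–169.
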